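# Ground state energy of the Potts model on arbitrary networks: random networks need not have the minimum modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The modularity of a network is usually judged against that of a random uncorrelated network with the same degree distribution, a reference value that has been called the minimum modularity. We study the actual minimum over all networks. The number of communities is unrestricted, and the network size tends to infinity before the mean degree $d$ does. For a fixed resolution $\eta>1$ and a fixed limiting distribution of $k/d$ on $(0,\infty)$ with mean one, the minimum has order $(\ln d)/d$. For scale-free networks with exponent $2<\gamma<3$, it lies below the random value by a constant factor at every $\eta>1$. We find its exact coefficient in two limits: as $\gamma\downarrow2$ for every $\eta>1$, and as $\eta\downarrow1$ for $2<\gamma\le11/5$. In the second limit, the ratio of the minimum to the random value tends to $8(\gamma-1)(\gamma-2)/(3\gamma-5)^2$. For the standard modularity, $\eta=1$, we construct degree sequences of arbitrarily large mean, with most nodes of degree one, for which the random network misses the minimum by a small constant factor.

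## I. Introduction

Social, biological and technological networks often contain groups of nodes that are linked more densely to each other than to the rest. The usual score for a division into such communities is the modularity of Newman and Girvan [1]. Maximizing it amounts to finding the ground state of a Potts model [2]. The model has a resolution parameter $\eta$. The original definition has $\eta=1$, and larger values are used to resolve smaller communities.

A positive score is not by itself evidence of structure, because random networks have one too [3]. Lee, Hwang, Yeo, Kim and Kahng [4] estimated this background for uncorrelated networks with any degree distribution. Their replica-symmetric calculation at large mean degree gave a value proportional to $\langle\sqrt k\rangle/\langle k\rangle$ at $\eta=1$, which they called the minimum modularity. They intended it as a threshold of significance. The name raises a sharper question: can a network with the same degrees be less modular than the random one?

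Earlier rigorous results suggest that it cannot be much less modular. Erdős–Rényi graphs of mean degree $d$ have modularity of order $d^{-1/2}$ [5,6]. Agdur, Kamčev and Skerman [7], building on Alon [8], proved the lower bound $0.26\langle\sqrt k\rangle/\langle k\rangle$ for all large networks of bounded degree. They concluded that random graphs are minimal up to constants.

For bisections of locally treelike regular graphs of large degree, even the constant is minimal [9]. The assumption on the Parisi measure made in Ref. [9] is established in the recent preprints [10]. For $\eta>1$, the best general lower bound we know has order $1/d$. It comes from cutting the network into small connected pieces, as in Ref. [11].

Here, we show that the random network need not be minimal when the number of communities is free, and we calculate how far below it one can go. Let

$$\phi(y)=\frac{e^y-1}{y}\qquad(y>0),$$

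and let $Y:(1,\infty)\to(0,\infty)$ be its inverse function. We let the size and then the mean degree tend to infinity, with $\eta>1$ fixed, and write the modularity as $C\,(\ln d)/d$. An uncorrelated scale-free network with $2<\gamma<3$ has $C=2/Y(\eta)$. Our main result is that the least possible coefficient $C_{\min}$ is strictly smaller throughout this range, and that

$$\lim_{\gamma\downarrow2}C_{\min}=\frac{2}{Y\big(\eta+\sqrt{\eta(\eta-1)}\big)}\qquad(\eta>1),\tag{1}$$

$$\lim_{\eta\downarrow1}\frac{C_{\min}}{2/Y(\eta)}=\frac{8(\gamma-1)(\gamma-2)}{(3\gamma-5)^2}\qquad(2<\gamma\le 11/5).\tag{2}$$

The lower bounds behind these formulas assume nothing about short cycles or degree correlations. We also obtain an example at $\eta=1$, using nodes of degree one to imitate a resolution above one.

The mechanism is as follows. When $\eta>1$, a node of degree $k$ does best in a community whose volume is proportional to $1/k$. A good partition of an uncorrelated network therefore gives different communities different degree compositions. Suitable degree correlations penalize this sorting without creating any communities of their own.

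Section II defines the model and gives two general bounds. Section III applies them for $\eta>1$, and Sec. IV treats $\eta=1$. The longer proofs are in the appendices.

## II. Analytic bounds for the Potts model

### A. Hamiltonian and the large-degree limit

A network is a simple graph with $N$ nodes, $L$ links and degrees $k_i$. For a node set $S$, let $e(S)$ be the number of links inside $S$, and let $\operatorname{vol}S=\sum_{i\in S}k_i$. We call $\operatorname{vol}S/2L$ the *volume share* of $S$. Brackets $\langle\cdot\rangle$ denote averages over nodes. The maximum modularity is

$$Q^*_\eta=\max_{\mathcal P}\ \frac1L\sum_{S\in\mathcal P}\Big[e(S)-\eta\frac{(\operatorname{vol}S)^2}{4L}\Big],\tag{3}$$

where $\mathcal P$ runs over all partitions. Up to a diagonal term that does not depend on $\mathcal P$, this is $-2E_g/N$ for the Hamiltonian of Ref. [4] with an unlimited number of spin states.

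Since $k_i\le N$, we have $\sum_ik_i^2\le2LN$. Leaving any set of nodes as singletons therefore costs at most $\eta/\langle k\rangle$ in Eq. (3).

Let $\mu$ be a probability measure on $(0,\infty)$ with mean one. A *family with profile* $\mu$ consists of networks $G_{d,N}$, for an unbounded set of $d$ and, for each $d$, an unbounded set of $N$. We require the empirical law of $w_i=k_i/d$ to converge to $\mu$, together with its mean, as $N\to\infty$ and then $d\to\infty$. Except in Sec. IV, $o(1)$ refers to this double limit. "With high probability" refers to $N\to\infty$. We put $\ell=\ln d$ and define

$$C_{\min}(\mu,\eta)=\inf_{\text{families}}\ \liminf_{d\to\infty}\ \liminf_{N\to\infty}\ \frac d\ell\,Q^*_\eta(G_{d,N}).$$

The moment that appears in Ref. [4] is $\omega(\mu)=\int\sqrt w\,d\mu$. The scale-free profile $\mu_\gamma$ is defined by

$$\mu_\gamma(w,\infty)=(w_0/w)^{\gamma-1}\qquad\text{for } w\ge w_0=\frac{\gamma-2}{\gamma-1}.$$

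For this profile, the nodes above $w$ have volume share $(w_0/w)^{\gamma-2}$, and $\omega(\mu_\gamma)\to0$ as $\gamma\downarrow2$.

### B. Lower bound for an arbitrary network

Define

$$\tau(\lambda)=\inf_{y>0}\big[1/y+\lambda\phi(y)\big].$$

This function is continuous, concave and increasing, with $\tau(0)=0$. For $\lambda>0$, it is the point above $\lambda$ at which the Poisson rate function $t\mapsto\sup_y[yt-\lambda(e^y-1)]$ equals one. Thus $\ell\tau(\lambda)$ is roughly the largest of $d$ independent Poisson variables with mean $\ell\lambda$.

Put $\lambda_y=(ye^y-e^y+1)^{-1}$. Differentiation and the inequality $\phi(y)\ge1+y/2$ give

$$\tau(\lambda_y)=1/y+\lambda_y\phi(y),\qquad \tau(\lambda)\ge\lambda+\sqrt{2\lambda}.\tag{4}$$

A *plan* consists of a division of the nodes into ordered layers, finitely many functions $h_\alpha\ge0$ on the nodes, and numbers $m_\alpha\ge0$ with $\sum_\alpha m_\alpha h_\alpha\le1$. The number of layers, the numbers $m_\alpha$ and an upper bound $\bar h$ on the functions must not depend on $d$ or $N$. The plan asks for $m_\alpha d/\ell$ communities of type $\alpha$, each containing node $i$ with probability $h_\alpha(i)\ell/d$. Let

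$$\lambda_\alpha(i)=\frac1d\sum_j h_\alpha(j),$$

where $j$ runs over the neighbors of $i$ in earlier layers.

**Lemma 1.** *For every $\eta>1$, every family and every plan,*

$$\frac d\ell Q^*_\eta\ \ge\ \sum_\alpha m_\alpha\Big[2\big\langle h_\alpha\,\tau(\lambda_\alpha)\big\rangle-\eta\langle h_\alpha w\rangle^2\Big]-o(1).\tag{5}$$

The proof is in Appendix A. It grows each community greedily, in the spirit of the incremental algorithm of Gamarnik and Li for Gaussian matrices [12]. The difficulty is that an arbitrary network supplies no independence.

The simplest plan has one type, with $h=z$ constant and $m=1/z$. Let $b_i$ be the number of neighbors of $i$ in earlier layers. Splitting every layer at random into $R$ sublayers does not decrease any $b_i$, and it leaves at most a fraction $1/R+o(1)$ of the links inside layers. By Eq. (4), the right side of Eq. (5) is then at least

$$2\sqrt{2z}\,\big\langle\sqrt{b/d}\big\rangle-(\eta-1+1/R)z-o(1).$$

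Letting $R\to\infty$ and optimizing $z$ along subsequences, we obtain

$$\frac d\ell Q_\eta^*\ge\frac{2\big\langle\sqrt{b/d}\big\rangle^2}{\eta-1}-o(1)\tag{6}$$

for any division into a bounded number of layers. For many uniformly random layers, $\langle\sqrt{b/d}\rangle$ tends to $\omega\int_0^1\sqrt t\,dt=2\omega/3$. Hence

$$C_{\min}(\mu,\eta)\ge\frac{8\,\omega(\mu)^2}{9(\eta-1)}.\tag{7}$$

### C. Upper bound for a network with degree correlations

Give the nodes weights $\kappa_i>0$ with sum $\Sigma$. Divide them into classes $a=1,\dots,r$ of sizes $n_a$, with $r$ fixed. Let $W$ be a symmetric nonnegative $r\times r$ matrix. Link nodes $i$ and $j$ of classes $a$ and $b$ independently with probability $W_{ab}\kappa_i\kappa_j/\Sigma$, assumed to be at most one. Write $\kappa(S)=\sum_{i\in S}\kappa_i$ and

$$H_\eta(\mathcal P)=\sum_{S\in\mathcal P}\Big[e(S)-\eta\frac{\kappa(S)^2}{2\Sigma}\Big].$$

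**Lemma 2.** *Let $0<y_1\le\dots\le y_r$. Suppose that every probability vector $x$ satisfies*

$$\sum_{a,b}W_{ab}\,\phi(y_{\max(a,b)})\,x_ax_b\le\eta.\tag{8}$$

*Then, for every integer $q\ge2$, with high probability*

$$\max_{\mathcal P}H_\eta\le\frac q{q-1}\Big[\ln q\sum_a\frac{n_a}{y_a}+\frac{\eta\Sigma/2-L}{q}+\frac{\sqrt N}{y_1}\Big].\tag{9}$$

The proof is in Appendix B. It gives each class its own temperature, as in Derrida's generalized random energy model [13].

To obtain a family with profile $\mu$, let $\kappa_i/d$ be the upper $i/(N+1)$ quantile of $\mu$, cut off at $d$. Take the classes to be consecutive ranges of $i$, so that hubs come first. Let $s_a$ and $\pi_a$ be their limiting shares of the nodes and of the weight. If

$$\sum_bW_{ab}\pi_b=1\qquad\text{for all }a,\tag{10}$$

then node $i$ has expected degree $(1+o(1))\kappa_i$, and with high probability the networks form a family with profile $\mu$.

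We call the case $W=1$ the *uncorrelated network*. For $\mu_\gamma$, it is a cut-off version of the static model [14] used in Ref. [4].

**Corollary 3.** *If Eq. (10) holds and Eq. (8) holds strictly, then with high probability*

$$\frac d\ell Q^*_\eta\le2\sum_a\frac{s_a}{y_a}+o(1).\tag{11}$$

*Proof.* By compactness, Eq. (8) holds with some $\eta'<\eta$. Choose $\delta>0$ with $(1-\delta)^2\eta>\eta'$. By Chernoff's inequality, the deficits $((1-\delta)\kappa_i-k_i)_+$ have expectations bounded independently of $d$. Their sum is therefore $O(N)$ with high probability. For every $S$,

$$(\operatorname{vol}S)^2\ge(1-\delta)^2\kappa(S)^2-2\kappa(S)\sum_{i\in S}\big((1-\delta)\kappa_i-k_i\big)_+ .$$

Since $2L=(1+o(1))\Sigma=(1+o(1))Nd$, we get $LQ^*_\eta\le\max H_{\eta'}+O(N)$. Now apply Lemma 2 with $q=\lceil d\rceil$. ∎

We use two matrices that satisfy Eq. (10). The first, for small $c>0$, is

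$$W_{ab}=1+c-c\,\frac{\delta_{ab}}{\pi_a},\qquad x^{\mathsf T}Wx=1-c\sum_a\frac{(x_a-\pi_a)^2}{\pi_a}.\tag{12}$$

It penalizes any community whose degree composition $x$ differs from that of the network.

The second has two classes with $\pi_2=\theta\le1/2$, and it forbids links between nodes of the lighter class:

$$W_{11}=\frac{1-2\theta}{(1-\theta)^2},\quad W_{12}=\frac1{1-\theta},\quad W_{22}=0,\qquad x^{\mathsf T}Wx=1-\frac{(x_2-\theta)^2}{(1-\theta)^2}.\tag{13}$$

## III. Minimum modularity for $\eta>1$

Equations (7) and (11) show that $0<C_{\min}(\mu,\eta)\le2/Y(\eta)$ for every profile. We now determine the coefficient more precisely.

### A. Scale-free networks with $2<\gamma<3$

**Theorem 1.** *Let $2<\gamma<3$ and $\eta>1$. With high probability, the uncorrelated network with profile $\mu_\gamma$ has $(d/\ell)Q^*_\eta=2/Y(\eta)+o(1)$. However,*

$$C_{\min}(\mu_\gamma,\eta)<2/Y(\eta).$$

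*Proof.* Put $y=Y(\eta)$. The upper bound for the uncorrelated network follows from Corollary 3 with one class and $y_1\uparrow y$.

For the lower bound, let layer $a=1,\dots,R$ consist of the nodes with $(a-1)/R<w_0d/\kappa_i\le a/R$. Its limiting volume share is

$$\pi_a=(a/R)^{\gamma-2}-((a-1)/R)^{\gamma-2},$$

which decreases with $a$ because $\gamma<3$. Put $\pi_{R+1}=0$ and $z=\lambda_y/(Rw_0)$. For $\alpha=1,\dots,R$, take

$$m_\alpha=\frac{\pi_\alpha-\pi_{\alpha+1}}z,\qquad h_\alpha=\begin{cases}z/\pi_a&\text{on layer }a\le\alpha,\\0&\text{on later layers.}\end{cases}$$

Then $\sum_\alpha m_\alpha h_\alpha=1$ and $\langle h_\alpha w\rangle\to\alpha z$.

A typical node in layer $a\le\alpha$ has $\lambda_\alpha(i)=(a-1)z\kappa_i/d+o(1)$. The main term lies between $(1-1/a)\lambda_y$ and $\lambda_y$. Averaging its upper bound over the nodes gives $z\sum_a(a-1)\pi_a\le\lambda_y$, and so

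$$\sum_\alpha m_\alpha(\alpha z)^2=z\sum_a(2a-1)\pi_a\le2\lambda_y+z.$$

As $R\to\infty$, Lemma 1 and Eq. (4) give the coefficient $2\tau(\lambda_y)-2\eta\lambda_y=2/y$.

To go below this value, take any two classes, with hubs first. Since $\gamma<3$,

$$\pi_1^2=s_1^{2(\gamma-2)/(\gamma-1)}>s_1.$$

Use Eq. (12), with $c$ so small that $e_1=W_{11}\pi_1^2$ still exceeds $s_1$. We can then choose $\beta$ with

$$\frac{1-e_1}{e_1}<\beta<\frac{1-s_1}{s_1}.$$

Set $y_1=y-\beta t$ and $y_2=y+t$.

At $t=0$, the left side of Eq. (8) equals $\eta$ at $x=\pi$ and is smaller elsewhere. Its $t$-derivative at $x=\pi$ is $\phi'(y)(1-e_1-\beta e_1)<0$. By compactness, Eq. (8) holds strictly for all small $t>0$. The $t$-derivative of $\sum_as_a/y_a$ at zero is $(\beta s_1-s_2)/y^2<0$. Corollary 3 therefore gives a coefficient below $2/y$. ∎

### B. Broad degree distributions

Put

$$\xi=\sqrt{(\eta-1)/\eta},\qquad y_*=Y\big(\eta(1+\xi)\big)=Y\big(\eta+\sqrt{\eta(\eta-1)}\big).$$

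**Theorem 2.** *For fixed $\eta>1$, $C_{\min}(\mu,\eta)\to2/y_*$ along every sequence of profiles with $\omega(\mu)\to0$. In particular, Eq. (1) holds. Moreover, for every profile and every $1<\eta\le2$,*

$$C_{\min}(\mu,\eta)\ge\frac1{10\sqrt{\eta-1}}.\tag{14}$$

*Proof.* We first show that if the lightest fraction $s$ of the nodes has volume share $\theta<\xi$, then

$$C_{\min}\ge s\Big(1-\frac\theta\xi\Big)\frac2{y_*}.\tag{15}$$

Call each node of the network an *anchor*, independently with probability $\rho=\theta/\xi$. Distribute the anchors at random over the first $R$ layers, and put all other nodes in a last layer. By Chebyshev's inequality, we can fix a choice with the following properties.

- The anchors have volume share $\rho+o(1)$.
- A fraction $\rho^2(1-1/R)+o(1)$ of the links join anchors in different layers.
- All but $o(N)$ nodes have $(\rho+o(1))k_i$ anchor neighbors.
- The light nodes that are not anchors make up a fraction $s(1-\rho)+o(1)$ of the nodes.

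Divide this last group into finitely many narrow degree bands, discarding an arbitrarily small fraction of it. Pass to a subfamily along which the shares of the bands converge, and drop the bands whose shares vanish.

Suppose that band $\alpha$ has $w\approx w_\alpha$ and volume share $\theta_\alpha$. Put $z_\alpha=\lambda_{y_*}/w_\alpha$ and take

$$m_\alpha=\frac{\theta_\alpha}{\xi z_\alpha},\qquad h_\alpha=\begin{cases}z_\alpha/\rho&\text{on the anchors,}\\1/m_\alpha&\text{on band }\alpha,\\0&\text{elsewhere.}\end{cases}$$

This is a plan, because $\sum_\alpha m_\alpha z_\alpha/\rho\le\theta/(\xi\rho)=1$.

Now let the bands shrink and let $R\to\infty$. The nodes of band $\alpha$ have $\lambda_\alpha\to\lambda_{y_*}$. Since $\tau(\lambda)\ge\lambda$, the anchors contribute at least $z_\alpha^2$ to $2\langle h_\alpha\tau(\lambda_\alpha)\rangle$. By Eq. (4), type $\alpha$ contributes at least

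$$\frac{2\theta_\alpha}{w_\alpha y_*}+m_\alpha z_\alpha^2\big[2\xi\phi(y_*)+1-\eta(1+\xi)^2\big]$$

to Eq. (5). The bracket equals $1-\eta(1-\xi^2)=0$, and $\sum_\alpha\theta_\alpha/w_\alpha\to s(1-\rho)$. This proves Eq. (15).

The part $w\le1$ of the profile has $s\ge1-\omega$ and $\theta\le\omega$. Equation (15) thus gives $\liminf C_{\min}\ge2/y_*$ as $\omega\to0$.

For the converse, take this part as class 2 in Eq. (13). Since $W_{11}\le1$, Eq. (8) holds strictly whenever

$$\phi(y_1)<\eta\qquad\text{and}\qquad\frac{\phi(y_2)}{1-\theta}<\eta+\sqrt{\eta\,(\eta-\phi(y_1))}.$$

Given $y_2<y_*$, these conditions hold for some fixed $y_1\in(0,y_2)$ and all small $\theta$. Corollary 3 gives $C_{\min}\le2\omega/y_1+2/y_2$. Let $\omega\to0$ and then $y_2\uparrow y_*$.

For Eq. (14), let $\theta$ be the volume share of the lighter half of the nodes. Suppose first that $\theta\le\xi/2$. Then Eq. (15) gives $C_{\min}\ge1/(2y_*)$, and $y_*\le2(\phi(y_*)-1)\le5\sqrt{\eta-1}$.

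Suppose instead that $\theta>\xi/2$, and let $w_{1/2}$ be a median of $\mu$. Then

$$\omega\ge\tfrac12\sqrt{w_{1/2}}+\theta/\sqrt{w_{1/2}}\ge\sqrt{2\theta}>\sqrt\xi,$$

and Eq. (7) implies Eq. (14). ∎

As $\eta\downarrow1$, we have $2/y_*\sim(\eta-1)^{-1/2}$ and $2/Y(\eta)\sim(\eta-1)^{-1}$. Equation (14) therefore has the best possible order, and the ratio of the random value to the minimum is unbounded over $\gamma$ and $\eta$. At $\eta=2$, the random coefficient is about $1.59$ and the limit in Eq. (1) is about $0.95$.

### C. Resolution close to one

The random coefficient in Theorem 1 does not depend on $\gamma$. Near $\eta=1$, the moment $\langle\sqrt k\rangle$ of Ref. [4] instead controls the minimum.

**Theorem 3.** *For every profile $\mu$, all limit points of $(\eta-1)C_{\min}(\mu,\eta)$ as $\eta\downarrow1$ lie between $8\omega^2/9$ and $2\omega^2$. For $2<\gamma\le11/5$,*

$$\lim_{\eta\downarrow1}(\eta-1)\,C_{\min}(\mu_\gamma,\eta)=\frac{8(\gamma-1)(\gamma-2)}{(3\gamma-5)^2}.\tag{16}$$

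*For $11/5<\gamma<3$, the right side is an upper bound on the upper limit.*

*Proof.* Write $\epsilon=\eta-1$. Fix classes and numbers $0<g_1\le\dots\le g_r$ with

$$\sum_{a,b}g_{\max(a,b)}\pi_a\pi_b<2.\tag{17}$$

Use Eq. (12), with $c$ so small that Eq. (17) remains true when $W_{ab}$ is inserted in the sum. Set $y_a=\epsilon g_a$.

The form $x^{\mathsf T}Wx$ has a nondegenerate maximum at $x=\pi$. The maximum of the left side of Eq. (8) is therefore

$$1+\frac\epsilon2\sum_{a,b}W_{ab}\,g_{\max(a,b)}\pi_a\pi_b+O(\epsilon^2),$$

which is below $\eta$ for small $\epsilon$. Corollary 3 gives

$$\limsup_{\epsilon\downarrow0}\ \epsilon\,C_{\min}\le2\sum_a s_a/g_a.\tag{18}$$

For a general profile, put $\omega_r=\sum_a\sqrt{s_a\pi_a}$ and $g_a=\sqrt{s_a/\pi_a}\,/\omega_r$. These numbers are nondecreasing. The left side of Eq. (17) is less than $2\sum_ag_a\pi_a=2$. The bound (18) equals $2\omega_r^2$, which tends to $2\omega^2$ as the classes are refined. Together with Eq. (7), this proves the first claim.

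For $\mu_\gamma$ with $2<\gamma<3$, the heaviest fraction $s$ of the nodes has squared volume share $s^p$, where $p=2(\gamma-2)/(\gamma-1)<1$. The function

$$g(s)=\frac{1+p}{p}\,s^{(1-p)/2}$$

is increasing and satisfies $\int_0^1g\,d(s^p)=2$. Approximate it from above by step functions, and rescale them slightly so that Eq. (17) holds. The bound (18) then tends to

$$2\int_0^1\frac{ds}{g(s)}=\frac{4p}{(1+p)^2}=\frac{8(\gamma-1)(\gamma-2)}{(3\gamma-5)^2}.$$

The matching lower bound for $\gamma\le11/5$ is proved in Appendix C. ∎

Equation (2) follows. The limiting ratio is $3/4$ at $\gamma=2.2$ and about $0.52$ at $\gamma=2.1$.

## IV. The $\eta=1$ case

A leaf, that is, a node of degree one, adds volume to the community of its neighbor. Many leaves therefore act on the rest of the network like a resolution above one.

**Theorem 4.** *There is an absolute constant $\delta_0>0$ with the following property. For every $D$, there is a sequence of networks $G$ with $N\to\infty$, mean degree at least $D$, bounded $\langle k^2\rangle$ and maximum degree $O(\ln N)$, such that a uniformly random network $G'$ with exactly the same degrees satisfies*

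$$Q_1^*(G')\ge(1+\delta_0)\,Q_1^*(G)$$

*with high probability.*

*Proof.* Fix $\theta\le1/4$ with $1/\theta$ an integer. Let $k$ be a perfect square, large in terms of $\theta$ and $D$, and put $\epsilon=k^{-1/2}$. We let $n\to\infty$ through multiples of $\theta^{-2}$.

*Construction.* The core of $G$ has $\theta(1-\theta)n$ hubs of weight $k/\theta^2$ and $n$ light nodes of weight $k$. Thus $\Sigma=nk/\theta$, and the light nodes carry a share $\theta$ of the weight. Link the core using Eq. (13).

If node $i$ has $k_i^\circ$ neighbors in the core, attach $\epsilon\kappa_i+(\kappa_i-k_i^\circ)_+$ leaves to it. The second term has mean at most $\sqrt{\kappa_i}/2+o(1)$. With high probability, the total number $N_1$ of leaves therefore satisfies

$$\epsilon\Sigma\le N_1\le(1+\theta)\epsilon\Sigma,\qquad 2L=\Sigma+2N_1+o(n).$$

The mean degree has order $\sqrt k$. The other degree conditions hold with high probability, because the core degrees have Poisson-type tails. Fix an outcome with these properties for which the application of Lemma 2 below is also valid.

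*Upper bound for $G$.* Some optimal partition places every leaf with its neighbor [15]. Indeed, communities may be taken to be connected, and moving a singleton leaf into the community $S$ of its neighbor increases $LQ$ by $1-\operatorname{vol}S/2L>0$.

A core node together with its leaves has volume at least $(1+2\epsilon)\kappa_i$. Since

$$(1+2\epsilon)^2>(1+\epsilon)\big(1+2(1+\theta)\epsilon\big),$$

we obtain $LQ_1^*(G)\le N_1+\max H_{1+\epsilon}$, where $H$ refers to the core.

Take $y_1=\epsilon/3$ and $y_2=\epsilon/(12\theta)$. We have $\phi(y)\le1+y$ for $y\le1$. For large $k$, the left side of Eq. (8) is thus at most

$$1-(x_2-\theta)^2+y_1+4y_2x_2\le1+y_1+4y_2\theta+4y_2^2\le1+\epsilon.$$

Also $\sum_an_a/y_a\le15\theta n/\epsilon=15\theta^2\epsilon\Sigma$. Lemma 2 with $q=\theta^{-2}$ gives

$$Q_1^*(G)\le\frac{N_1}L\Big(1+33\,\theta^2\ln\frac1\theta\Big).\tag{19}$$

*Lower bound for $G'$.* Let $\pi_0,\pi_1,\pi_2$ be the volume shares of the leaves, hubs and light nodes. For large $k$, we have $\pi_0=N_1/2L=O(\epsilon)$, $\pi_1=1-\theta+O(\epsilon)$ and $\pi_2=\theta+O(\epsilon)$.

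When $\sum_ik_i^2=O(L)$, a uniform pairing of half-links is simple with probability bounded away from zero [16]. The law of large numbers for such pairings therefore applies to $G'$. Up to $o(n)$, it has $\pi_a^2L$ links within class $a$ and $2\pi_a\pi_bL$ links between classes $a$ and $b$. The fraction of light nodes with fewer than $k/2$ hub neighbors tends to zero as $k\to\infty$.

Form a random set $S$ as follows. Include each hub independently with probability $\theta$. For a light node $i$, let $X_i$ count the selected hubs among its neighbors. Include $i$ if $X_i$ plus an independent uniform variable on $(0,1)$ exceeds the median of this sum. Each light node is then included with probability $1/2$.

The covariance of $X_i$ with the inclusion of $i$ is nonnegative. By the central limit theorem, it is asymptotic to $\sqrt{\operatorname{Var}X_i/(2\pi)}$. For almost all light nodes, $\operatorname{Var}X_i\ge3\theta k/8$. The covariances therefore sum to at least $n\sqrt{\theta k}/5$.

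All inclusion events are increasing functions of independent variables, so they are positively correlated by Harris's inequality [17]. Put $x=\theta\pi_1+\pi_2/2$, which is at most $3\theta/2$ for large $k$. Then

$$\mathbb E\,e(S)\ge x^2L+n\sqrt{\theta k}/5-o(n).$$

Make $S$ and its leaves one community. Its volume has mean $2Lx(1+\pi_0)+o(n)$. Its variance is $o(n^2)$, since inclusions at distance greater than two are independent.

Make every other core node, with its leaves, a community. Do the same for each link that joins two leaves. These small communities have total penalty $o(n)$. All $N_1-\pi_0^2L+o(n)$ links that touch leaves are now internal.

Since $n\sqrt{\theta k}=\theta^{3/2}\epsilon\Sigma\ge\frac45\theta^{3/2}N_1$, for large $k$ we get

$$Q_1^*(G')\ge\frac{N_1}L\Big(1+\frac4{25}\theta^{3/2}-3\theta^2\Big).\tag{20}$$

For a small absolute $\theta$, the bound (20) exceeds the bound (19) by a constant factor that does not depend on $k$. ∎

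The resulting $\delta_0$ is very small, because the leaves supply most of the modularity in both networks. By Eqs. (19) and (20), the excess over the leaf term $N_1/L$ can be made larger in $G'$ than in $G$ by any prescribed factor.

## V. Conclusion

We have compared random uncorrelated networks with all networks of the same degree distribution, taking the size and then the mean degree to infinity. At every fixed resolution above one, scale-free networks with $2<\gamma<3$ can be less modular than the random reference by a constant factor. Equations (1) and (2) give the exact minimum in two limits. At the standard resolution, the reference can also fail to be minimal when leaves are numerous.

We have not determined $C_{\min}$ at a general point $(\gamma,\eta)$, nor whether Eq. (16) extends beyond $\gamma=11/5$. Our constructions require unequal degrees and many communities. They do not decide whether random regular networks are minimal, or whether Theorem 4 can hold with a large minimum degree.

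## Appendix A: Construction of the communities

We prove Lemma 1. Let $\mathcal V$ be the sum in Eq. (5), and let $n_S(i)$ be the number of neighbors of $i$ in $S$.

Since $\tau(\lambda)\le1+2\lambda$, the quantity $\mathcal V$ is bounded. Concavity gives

$$\big\langle|\tau(\lambda)-\tau(\lambda')|\big\rangle\le\tau\big(\langle|\lambda-\lambda'|\rangle\big).$$

Setting all $h_\alpha$ to zero on a set with small shares of both nodes and volume thus changes $\mathcal V$ only slightly. We may therefore assume that the $h_\alpha$ vanish where $w_i>M$, and that $\sum_\alpha m_\alpha h_\alpha\le1-\delta$. Here $M$ and $\delta>0$ are fixed, and implied constants may depend on them.

**1. Removal of dense sets.** Call a set $S$ of nodes with $w_i\le M$ *dense* if $|S|\le N\ell^2/d$ and $e(S)>\ell^3|S|$. The penalty of such a set in Eq. (3) is $O(\ell^2|S|)$.

Take a maximal collection of disjoint dense sets. If it covers at least $N/\ell$ nodes, use these sets as communities and leave the other nodes as singletons. This gives $(d/\ell)Q^*_\eta\ge\ell>\mathcal V$, and we are done.

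Otherwise, set the $h_\alpha$ to zero on the covered nodes, which changes $\mathcal V$ by $o(1)$. The set $U$ of remaining nodes with $w_i\le M$ contains no dense set.

Let $S\subseteq U$ with $0<|S|\le N\ell^2/(2d)$. Every $T\subseteq U$ with $|T|\le|S|$ satisfies

$$\sum_{i\in T}n_S(i)\le2e(S\cup T)\le4\ell^3|S|.$$

It follows that fewer than $|S|$ nodes of $U$ have $n_S(i)>4\ell^3$. Taking these nodes as $T$, we obtain

$$\sum_{i\in U}n_S(i)\,\mathbf 1\{n_S(i)>4\ell^3\}\le4\ell^3|S|,\qquad\sum_{i\in U}n_S(i)^2\le8M\ell^3d\,|S|.\tag{A1}$$

The second bound follows from the first, together with $n_S(i)\le Md$ and $\sum_in_S(i)\le Md|S|$.

**2. One community at a time.** List $\lfloor m_\alpha d/\ell\rfloor$ labels $c$ of each type $\alpha$. For $i\in U$ and a label $c$ of type $\alpha$, put

$$p_{ic}=h_\alpha(i)\ell/d,\qquad u_{ic}=1-\sum_{c'<c}p_{ic'}\ge\delta,\qquad\rho_{ic}=p_{ic}/u_{ic}.$$

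Let $U_c$ be the set of nodes of $U$ that belong to no earlier community. Given $U_c$, construct $S_c\subseteq U_c$ layer by layer, as follows.

Let $X_{ic}$ count the neighbors of $i$ in earlier layers that have joined $S_c$. Add to $X_{ic}$ a fresh uniform variable on $(0,1)$. A node $i\in U_c$ joins $S_c$ if this sum lies in the top fraction $\rho_{ic}$ of its conditional distribution given $U_c$.

By induction, $\mathbb P(i\in U_c)=u_{ic}$ and $\mathbb P(i\in S_c)=p_{ic}$. Given $U_c$, the indicators of membership in $S_c$ are increasing functions of the fresh uniform variables.

For fixed $d$, every decision depends only on the variables within a bounded distance in $G[U]$, a graph of bounded degree. Hence $|S_c|$ and $\operatorname{vol}S_c$ have variance $O_d(N)$. In particular, Eq. (A1) applies to every $S_c$, except with probability $O_d(1/N)$. This exception is negligible in all the expectations below. The expected total penalty is at most

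$$\frac{N\ell}2\Big[\eta\sum_\alpha m_\alpha\langle h_\alpha w\rangle^2+o(1)\Big].\tag{A2}$$

**3. Conditional means.** The variables $Z_{jc}=\mathbf 1\{j\in U_c\}/u_{jc}$ form a martingale in $c$. Summing over the neighbors $j$ of $i$ in earlier layers, we have

$$\mathbb E[X_{ic}\mid U_c]=\sum_jp_{jc}Z_{jc}.$$

This quantity has mean $\ell\lambda_\alpha(i)$. Its martingale increment at step $c'<c$ has variance at most $(\bar h\ell/(\delta d))^2\,\mathbb E\,n_{S_{c'}}(i)^2$. Since $\sum_{c'}|S_{c'}|\le N$, Eq. (A1) gives

$$\sum_{i\in U}\operatorname{Var}\mathbb E[X_{ic}\mid U_c]=O(N\ell^5/d).$$

Equation (A1) also gives

$$\sum_{i\in U}\mathbb E\big[X_{ic}\mathbf 1\{X_{ic}>4\ell^3\}\big]=O(N\ell^4/d).$$

Call $i$ *good at step $c$* if

$$\big|\mathbb E[X_{ic}\mid U_c]-\ell\lambda_\alpha(i)\big|\le1\quad\text{and}\quad\mathbb E\big[X_{ic}\mathbf 1\{X_{ic}>4\ell^3\}\mid U_c\big]\le\ell^5/d.$$

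By Markov's inequality, the expected number of nodes that are not good is $O(N/\ell)$, uniformly in $c$.

**4. Upper tails.** Condition on $U_c$. Then $X=X_{ic}$ is a sum of increasing indicators. Let $\tilde X$ be the sum of independent indicators with the same means.

For every convex $f$, we have $\mathbb Ef(X)\ge\mathbb Ef(\tilde X)$. This comparison is known [18], and the proof is short. Write $X=I+T$, where $I$ is one indicator. Since $f(T+1)-f(T)$ is increasing, Harris's inequality gives

$$\mathbb Ef(I+T)\ge\mathbb Ef(T)+\mathbb EI\cdot\mathbb E[f(T+1)-f(T)].$$

The right side is the value obtained when $I$ is replaced by an independent copy. Repeat this for each indicator.

Fix $\zeta>0$. Let $i$ be good, with $\lambda=\lambda_\alpha(i)\ge\zeta$, and put $t=\lfloor\ell(\tau(\lambda)-\zeta)\rfloor\ge0$. All the indicator means are $O(\ell/d)$, so

$$\ell^{-1}\ln\mathbb Ee^{y\tilde X}=\lambda(e^y-1)+o(1)$$

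for every real $y$. The lower bound in the Gärtner–Ellis theorem gives $\mathbb P(\tilde X>t)\ge d^{-1+\zeta'}$ for some $\zeta'>0$. By compactness, this holds uniformly for $\zeta\le\lambda\le\bar hM$. Consequently,

$$d^{-1+\zeta'}\le\mathbb E(\tilde X-t)_+\le\mathbb E(X-t)_+\le4\ell^3\,\mathbb P(X>t)+\ell^5/d.$$

For large $d$, it follows that $\mathbb P(X>t)\ge\rho_{ic}$. Whenever such a node joins $S_c$, it therefore brings at least $\ell(\tau(\lambda)-\zeta)$ links to earlier layers.

Sum over $i$ and $c$, and let $\zeta\downarrow0$. Since $\sum_c\max_i\rho_{ic}=O(1)$, the nodes that are not good cause a loss of only $O(N)$. We obtain

$$\mathbb E\sum_ce(S_c)\ge N\ell\Big[\sum_\alpha m_\alpha\langle h_\alpha\tau(\lambda_\alpha)\rangle-o(1)\Big].$$

Leave the unassigned nodes as singletons, subtract Eq. (A2), and divide by $L=(1+o(1))Nd/2$. Some outcome is at least as good as the expectation, which proves Lemma 1. ∎

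## Appendix B: Bound with several temperatures

We prove Lemma 2. First consider a coloring with $q$ colors. Let $B_a$ count the monochromatic links whose two class indices have maximum $a$, and let $\Lambda_a$ be its mean. The quantity

$$T_a=\sum_{b\le a}\big[y_bB_b-(e^{y_b}-1)\Lambda_b\big]$$

satisfies $\mathbb Ee^{T_a}\le1$. It depends only on the colors in the first $a$ classes.

By Markov's inequality and a union bound, with probability at least $1-re^{-\sqrt N}$, every coloring and every $a$ satisfy

$$T_a\le(n_1+\dots+n_a)\ln q+\sqrt N.$$

Multiply by $1/y_a-1/y_{a+1}\ge0$, with $1/y_{r+1}=0$, and sum over $a$. The result is

$$\sum_aB_a\le\sum_a\phi(y_a)\Lambda_a+\ln q\sum_a\frac{n_a}{y_a}+\frac{\sqrt N}{y_1}.$$

Apply Eq. (8) to the composition, by weight, of each color class $S$. This gives $\sum_a\phi(y_a)\Lambda_a\le\eta\sum_S\kappa(S)^2/(2\Sigma)$. Hence

$$H_\eta\le\ln q\sum_a\frac{n_a}{y_a}+\frac{\sqrt N}{y_1}$$

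for all partitions with at most $q$ parts.

For a general partition $\mathcal P$, we use the merging argument of Dinh and Thai [19]. Give each part a uniformly random color, and merge the parts of equal color. The expected score is

$$\Big(1-\frac1q\Big)H_\eta(\mathcal P)+\frac{L-\eta\Sigma/2}q.$$

Combining the last two displays gives Eq. (9). ∎

## Appendix C: Calculation details for $\gamma\le11/5$

We prove the lower bound in Eq. (16). We apply Eq. (6) with the nodes in order of decreasing degree, and we must show that degree correlations cannot lower the result. Put $\epsilon=\eta-1$, and assume that $\epsilon$ is small. After passing to a subfamily, we may assume $Q^*_\eta=o(1)$, since otherwise there is nothing to prove.

**1. An almost positive form.** Let $A$ be the adjacency matrix. Put $\pi_i=k_i/2L$ and $\pi(f)=\sum_i\pi_if_i$, and define

$$K(f,g)=\pi(f)\pi(g)-\frac{f^{\mathsf T}Ag}{2L}.$$

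We identify sets with their indicators. The form $K$ vanishes when either argument is constant.

Using $S$ as the only nonsingleton community shows that $K(S,S)\ge-\epsilon-o(1)$ for every $S$. Rounding a function with values in $[0,1]$ independently to a set changes $K(f,f)$ in expectation by at most $\sum_i\pi_i^2=o(1)$. For all $f$, it follows that

$$K(f,f)\ge-2\epsilon\,(\max f-\min f)^2.\tag{C1}$$

Put $D=K(S,S)$, which lies in $[-2\epsilon,1]$. Apply Eq. (C1) to $t\mathbf 1_S+\mathbf 1_T$, and use $K(T,T)\le\pi(T)^2$. For all real $t$,

$$t^2(D+4\epsilon)+2tK(S,T)+\pi(T)^2+4\epsilon\ge0.$$

Therefore

$$K(S,T)^2\le(D+4\epsilon)\big(\pi(T)^2+4\epsilon\big).\tag{C2}$$

For $k_i>0$, let $v_i=\pi(S)-n_S(i)/k_i$. Then $|v_i|\le1$ and $K(S,T)=\sum_{i\in T}\pi_iv_i$.

Take $T$ to be the set where $v_i^2>D+4\epsilon+\epsilon^{1/3}$ and $v_i$ has a given sign. Equation (C2) shows that $\pi(T)=O(\epsilon^{1/3})$. Hence every set $I$ satisfies

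$$\sum_{i\in I}\pi_iv_i^2\le\pi(I)D+O(\epsilon^{1/3}).\tag{C3}$$

**2. Summation over the layers.** Take $R$ layers in order of decreasing degree, each with volume share $1/R+o(1)$. We omit terms that are $o(1)$. Let $S_a$ be the union of the first $a$ layers, and put $x_a=a/R$ and $D_a=K(S_a,S_a)$. Thus $D_R=0$.

On the layer $I=S_{a+1}\setminus S_a$, we have $b_i/k_i=x_a-v_i$, where $v$ is defined using $S=S_a$. Since $D_{a+1}-D_a=2K(S_a,I)+K(I,I)$, Eq. (C1) gives

$$\sum_{i\in I}\pi_iv_i\le\tfrac12(D_{a+1}-D_a)+\epsilon.\tag{C4}$$

Let $\nu=(3-\gamma)/(2\gamma-4)$. The assumption $\gamma\le11/5$ says exactly that $\nu\ge2$. On the layer $I$, the profile gives $w_i^{-1/2}\ge w_0^{-1/2}x_a^{\nu+1/2}$.

For $x>0$ and $v\le x$, we have

$$\sqrt{x-v}\ge\sqrt x-\frac v{2\sqrt x}-\frac{v^2}{2x^{3/2}}.$$

Indeed, with $u=\sqrt{1-v/x}$, the difference of the two sides is $\sqrt x\,(1-u)^2u(u+2)/2$.

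We also have $\langle\sqrt{b/d}\rangle=\sum_i\pi_iw_i^{-1/2}\sqrt{b_i/k_i}$. Equations (C3) and (C4) now yield

$$\sqrt{w_0}\,\big\langle\sqrt{b/d}\big\rangle\ge\sum_{a=1}^{R-1}\Big[\frac{x_a^{\nu+1}}R-\frac{x_a^\nu}4(D_{a+1}-D_a)-\frac{x_a^\nu}{2a}D_a\Big]-O(R\epsilon^{1/3}).$$

After summation by parts, the coefficient of $D_a$ is

$$\frac{x_a^\nu}4\Big[1-\Big(1-\frac1a\Big)^\nu-\frac2a\Big]\ge-\frac{x_a^\nu}{4a^2}\ge-\frac1{4R^2}.$$

Both inequalities use $\nu\ge2$. Since $-2\epsilon\le D_a\le1$, the terms containing the $D_a$ sum to at least $-1/(4R)-O(R\epsilon)$.

These errors are uniform over families. Letting $\epsilon\downarrow0$ and then $R\to\infty$, our lower bound on $\langle\sqrt{b/d}\rangle$ tends to

$$\frac1{\sqrt{w_0}\,(\nu+2)}=\frac{2\sqrt{(\gamma-1)(\gamma-2)}}{3\gamma-5}.$$

Substitution in Eq. (6) completes the proof of Theorem 3. ∎
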